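# Ranking-Based Microaggregation with Late Records: Optimal Exponent and Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract**—Microaggregation protects a microdata file by replacing groups of at least $k$ records with their centroids. For one variable, some optimal grouping consists of consecutive records in sorted order, whatever the file. Many multivariate methods imitate this by ranking the data vectors first. This paper determines how well that can work if the ranking is fixed before the last few records arrive. The ranking may be any random total order on a finite domain in $\mathbb R^p$, fitted to all the other records. The dimension $p\ge2$ is fixed, loss is the within-groups sum of squares, and late records are independent of the random choices. A single late record can force an expected loss of $\Omega(k^{1-1/p})$ times the optimum. Conversely, for every $\varepsilon>0$, a random ranking built without knowing $k$ achieves $O(k^{1-1/p+\varepsilon})$ with up to $k-1$ arbitrary late records. With $k\ge2$ late records, no bound in terms of $k$ and $p$ is possible.

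**Index Terms**—Statistical disclosure control, microaggregation, ranking criteria, lower bounds, random hierarchical partitions.

## 1 INTRODUCTION

Before numerical microdata are published, they are often partitioned into groups of $k$ or more records, and only group averages are released. Domingo-Ferrer and Mateo-Sanz [1] proved that, for a single variable, the least information loss is attained by *connected* groups, that is, runs of the sorted file. The best such partition can be found efficiently [2], [3]. The multivariate problem is NP-hard [4], and a standard response is to rank the data vectors and use connected groups anyway. Three kinds of ranking appear in the literature:

*Projections:* Vectors are sorted by the first principal component, the sum of z-scores, or one variable (see [1]).

*Paths:* Vectors are sorted along a path fitted to the file [5], [6], [7].

*Fixed orders:* The domain is ordered in advance, so that one respondent has limited influence on the groups [8].

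The univariate theorem is strong because one order serves every file and every $k$. We ask how much of this survives for $p\ge2$ variables under the best possible ranking. The data protector may use any total order of the domain, chosen at random and with full knowledge of all but $e$ *late* records. For fixed $p$ and $k\geq 2$, the best achievable worst-case ratio of expected loss to optimal loss is as follows.

| Late records allowed | $p=1$ (from [1]) | $p\ge2$ (this paper) |
|---|---|---|
| $1\le e\le k-1$ | 1 | $k^{1-1/p+o(1)}$ |
| $e\ge k$ | 1 | unbounded |

Thus the first late record already determines the exponent, the next $k-2$ do not change it, and the $k$th destroys every guarantee. The upper bound is the main technical result. It does not depend on the size of the file or of the domain.

To our knowledge, no worst-case ratio has been published for ranking-based multivariate microaggregation. The $O(k^3)$-approximation of [9] and the minimum-size clustering algorithms of [10], [11] see the actual file and $k$, and need not respect an order.

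Our construction borrows greedy selection of disjoint balls from minimum-size clustering [10], where guarantees relative to each point's $k$th neighbor are due to [11]. It also uses random hierarchical partitions and shifted grids [12], [13], separate treatment of badly cut sets [14], and a parametrization like that of space-filling curves [15]. The new ingredients are random cuts that leave enough records on *both* sides, and a way to make a partition connected at a controlled cost.

Section 2 gives the definitions and Section 3 the main results. Section 4 describes the new ranking method. Section 5 lists conclusions and open questions. All proofs are in Appendix A.

## 2 RANKING CONCEPTS

A *domain* is a finite set $S\subset\mathbb R^p$ of possible values. A *file* $X$ is a finite multiset of values, called records. We write $X(T)$ for the number of records with values in $T$, and $B(x,r)$ for the set of values at distance at most $r$ from $x$.

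A *$k$-partition* divides $X$ into groups of at least $k$ records. Its loss is the sum over its groups of
$$SSE(G)=\sum_{x\in G}|x-\bar x_G|^2=\frac1{|G|}\sum_{\{x,y\}\subset G}|x-y|^2. \tag{1}$$
The least loss is $OPT_k(X)$. By Proposition 1 of [1], it is attained with all groups of size less than $2k$.

**Definition 1.** A *ranking* is a total order on $S$. A $k$-partition is *connected* if each group is a run of consecutive records of the sorted file. Copies of one value may fall in different groups. The least loss of a connected $k$-partition is $CON_k(X)$.

The ranking is drawn from a distribution that depends on a *reference file* $Z$, and is then applied to $X$. Expectations are over the ranking, with $X$ fixed. We call $Z(T)$ the *weight* of $T$.

**Definition 2.** $X$ is *$k$-close* to $Z$ if it consists of at most $k-1$ arbitrary *late* records together with a file $X'$ such that $Z(v)/2\le X'(v)\le2Z(v)$ for all $v\in S$.

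**Note 1.** Our lower bounds use $X'=Z$, and they hold even if the ranking depends on $k$. Our upper bound allows inexact frequencies and does not use $k$.

## 3 OPTIMAL RANKING

**Theorem 1 (One late record).** *Let $p\ge2$, $k\ge2^p$ and $s=\lfloor k^{1/p}\rfloor$. There are a domain in $\mathbb R^p$ and a file $Z$ such that, for every random ranking, some file $X$ obtained by adding one record to $Z$ satisfies*
$$E\,CON_k(X)\ge\frac{s^{p-1}}{8p}\,OPT_k(X)>0.$$

**Theorem 2 (Fewer than $k$ late records).** *Let $p\ge2$ and $\varepsilon>0$. There is a constant $C=C(p,\varepsilon)$ with the following property. For every domain in $\mathbb R^p$ and every file $Z$, there is a random ranking such that*
$$E\,CON_k(X)\le C\,k^{1-1/p+\varepsilon}\,OPT_k(X)$$
*for every $k$ and every file $X$ that is $k$-close to $Z$ and has at least $k$ records.*

**Theorem 3 ($k$ late records).** *Let $k\ge2$ and $s\ge3$ be integers. There are a domain of $3s$ points in the plane and a file $Z$ such that, for every random ranking, some file $X$ obtained by adding $k$ records to $Z$ satisfies*
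$$E\,CON_k(X)\ge\frac{s}{108}\,OPT_k(X)>0.$$

These theorems give the table in Section 1.

**Example 1.** Take two variables and the customary threshold $k=3$. A suitable random ranking stays within an absolute constant factor of the optimum, in expectation, when any two records are added. No method of choosing a ranking has such a guarantee for three added records, even on files of twelve records.

## 4 A NEW RANKING METHOD

A randomly shifted grid of side $R$ separates two values at distance $r$ with probability about $r/R$. If this strands a record, the loss can be $R^2$, so the expected loss grows with $R$. We therefore modify the cuts so that a separated value keeps as much nearby weight as it had before, within a slightly larger radius.

From now on, $\delta=\min(1/100,\varepsilon/21)$ and $q=1/(30\delta)$. The letter $C$ denotes constants that depend only on $p$ and $\delta$.

### 4.1 Cuts That Preserve Nearby Weight

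In the next two lemmas, $Y\subset\mathbb R^p$ is a finite set with nonnegative integer weights, and balls are taken in $Y$.

**Lemma 1.** *Let $\rho>0$ and $K\ge2$. Let $\mu(x)$ be the smaller of $K$ and the weight of $B(x,\rho)$. There is a map $g:Y\to Y$ such that, for all $x$, we have $|g(x)-x|\le8\rho\log_2K$ and the set $g^{-1}(g(x))$ has weight at least $\mu(x)$.*

**Lemma 2.** *There is $A=A(p,\delta)\ge1$ such that, for every $Y$ and $R>0$, there is a random map $\varphi$ on $Y$ with these properties:*

(a) *$|\varphi(x)-x|\le R$, and all images lie in one translate of $(R/\sqrt p)\mathbb Z^p$.*

(b) *On any given subset of diameter at most $r$, $\varphi$ is nonconstant with probability at most $A(r/R)^{1-\delta}$.*

(c) *If $B(x,r)$ has weight at least $m\ge1$ and $R/r\ge Am^\delta$, then $\varphi^{-1}(\varphi(x))$ always has weight at least $m$ within distance $r(R/r)^\delta$ of $x$.*

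### 4.2 Description of the Method

For $b\ge4$, put $\Delta=2(4b\sqrt p)^p$ and define $\beta$ by $\Delta^\beta=b^2$. Then $\beta<2/p\le1$. Fix $b$ large enough that $\beta\ge2/p-\delta$. Scale $S$ to diameter at most 1 and let $R_j=b^{-j}$.

**Algorithm 1:**

1. The only cell of level 0 is $S$, weighted by $Z$.
2. For $j=1,2,\dots$, apply Lemma 2 with $R=R_j$ independently to each cell of level $j-1$. The classes of values with equal image are its children, the cells of level $j$. Number the children of each cell $0,1,2,\dots$.
3. Let $n_j(x)$ be the number given to the level-$j$ cell of $x$. Rank the values by $t(x)=\sum_{j\ge1}n_j(x)\Delta^{-j}$.

The computation stops once all cells are singletons, although the analysis lets the levels continue.

Define the metric $\tau(x,y)=|t(x)-t(y)|^\beta$. A set is *split at level $j$* if it lies in one cell of level $j-1$ but not in one cell of level $j$. Let $\mathrm{Sp}(T,s)$ be the event that $T$ is split at a level with $R_j\ge s$. Enlarging $T$ can only enlarge this event. We write $E[W;\mathcal E]$ for $E[W1_{\mathcal E}]$.

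**Property 1.** *All values satisfy $|x-y|^2\le8b^2\tau(x,y)$. Values in one cell of level $j$ satisfy $\tau(x,y)\le R_j^2$. If $T$ has diameter at most $r>0$ and $V\ge1$, then*
$$\Pr[\mathrm{Sp}(T,Vr)]\le CV^{\delta-1}, \tag{2}$$
$$E\Big[\max_{x,y\in T}\tau(x,y);\ \text{not }\mathrm{Sp}(T,Vr)\Big]\le CV^{1+\delta}r^2. \tag{3}$$

### 4.3 Performance of the Method

Let $h_m(x)$ be the infimum of $R_j$ over the levels at which the cell of $x$ has weight at least $m$. It is infinite if there is no such level. The first lemma says that weight near $x$ stays with $x$ at later levels.

**Lemma 3.** *Condition on levels $0,\dots,j$. If the level-$j$ cell of $x$ has weight at least $m\ge1$ within distance $r>0$ of $x$, then $E[h_m(x)^{2q}]\le C(m^\delta r)^{2q}$.*

When a small set is split by a coarse cut, both sides keep its full weight. So twice that weight must have been nearby, and the argument can be repeated.

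**Lemma 4.** *Let $\Lambda_0=(128A)^2k^{2\delta}$. Let $T\subset S$ have diameter at most $r>0$, and let $x\in T$.*

(a) *Suppose $T$ has weight at least $m$, where $1\le m\le k$, and is split at level $j$ with $U=R_j/r\ge\Lambda_0$. Then, for $i=0,\dots,6$, the level-$j$ cell of $x$ has weight at least $2^im$ within distance $2^iU^{(i+1)\delta}r$ of $x$.*

(b) *If $T$ has weight at least $k/4$, then $E[h_{10k}(x)^{2q};\ \mathrm{Sp}(T,\Lambda_0r)]\le C(k^\delta r)^{2q}$.*

The last lemma is deterministic. For a record $x$, let $\sigma(x)$ be the least $s$ such that at least $5k$ records $y$ of $X$ have $\tau(x,y)\le s$, or infinity if there is none.

**Lemma 5.** *Let $|X|\ge k$. Let $G_1,G_2,\dots$ be disjoint groups of at least $k$ records each, and let $F$ consist of the remaining records. Choose $c_i\in G_i$, and let $a_i$ be the average of $|t(x)-t(c_i)|$ over $G_i$. Then $CON_k(X)\le CM$, where*
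$$M=\sum_i|G_i|\,a_i^\beta+\sum_{x\in F}\sigma(x).$$

Theorem 2 follows by applying Lemma 5 to an optimal partition, with the badly cut groups placed in $F$.

### 4.4 Complexity and Limitations

Algorithm 1 uses a number of arithmetic operations polynomial in $|S|$ and in the logarithm of the ratio of the largest to the smallest distance in $S$. The best connected partition is then a shortest-path computation, as in [2], [5]. The domain may be large, and so is the constant in Theorem 2. The method establishes what rankings can achieve, and we make no claim about its practical performance.

## 5 CONCLUSIONS AND FUTURE RESEARCH

The connectedness theorem of [1] has an approximate extension to $p\ge2$ variables. A ranking fitted before at most $k-1$ records arrive can achieve an expected factor $k^{1-1/p+\varepsilon}$, up to a constant depending on $p$ and $\varepsilon$. Neither the exponent $1-1/p$ nor the number $k-1$ can be improved. We do not know whether $\varepsilon$ can be removed. Nor have we determined the best factor when records may be withdrawn arbitrarily as well as added.

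## APPENDIX A

**Proof (Theorem 1).** Let $S=\{0,\dots,s-1\}^p$ and $N=s^p\le k$. Let $Z$ contain $k-1$ copies of the origin and $k$ copies of every other value. For $v\ne0$, let $X_v$ be $Z$ with one more copy of $v$.

Start with one group per value. Along a shortest grid path from $v$ to the origin, let each group hand one of its original records to the next. All groups then have size $k$, and each receiving group has loss below 1. Hence $OPT_k(X_v)\le ps$. The optimum is positive because the origin has too few copies.

Fix a ranking, and let $d_v\le N-1$ be the absolute difference between the ranks of $v$ and the origin. We claim that $CON_k(X_v)\ge d_v/2$. By (1), a group $G$ whose most frequent value occurs $n$ times has $SSE(G)\ge(|G|-n)/2$.

If a partition has fewer than $N$ groups, choose a most frequent value in each. Some value is never chosen, so the loss is at least $(k-1)/2\ge d_v/2$.

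Otherwise there are $N$ groups, all of size $k$. Between $v$ and the origin, the sorted file changes value $d_v$ times. These changes occur after positions that are all congruent to $1$, or all congruent to $-1$, modulo $k$. They therefore fall inside $d_v$ different connected groups, each of loss at least $1/2$. This proves the claim.

For every ranking, $\sum_{v\ne0}d_v\ge(N^2-1)/4$. Averaging over $v$ and over the ranking gives a $v$ with $E\,CON_k(X_v)\ge N/8$. ∎

**Proof (Theorem 3).** Let $S$ consist of $3s$ points at unit spacing around an equilateral triangle of side $s$, including the corners. Let $Z$ contain $k$ copies of each corner. For each of the $6s$ ordered pairs $(u,v)$ of neighbors on the perimeter, form $X_{uv}$ by adding $k-1$ copies of $u$ and one of $v$. Grouping the added records together gives $OPT_k(X_{uv})<1$. The optimum is positive because $u$ or $v$ is not a corner.

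Fix a ranking $\prec$ and name the corners so that $c_1\prec c_2\prec c_3$. The side from $c_1$ to $c_3$ contains neighbors with $u\prec c_2\prec v$. In a connected $k$-partition of $X_{uv}$, a group containing $u$ contains $c_1$ or $c_2$. Likewise, a group containing $v$ contains $c_2$ or $c_3$.

Both $u$ and $v$ are more than $s/2$ from $c_2$, and $|u-c_1|+|v-c_3|\ge s-1$. So some group has diameter at least $s/3$, and hence loss at least $s^2/18$. Averaging over the $6s$ files finishes the proof. ∎

**Proof (Lemma 1).** Points with $\mu=0$ have weight zero. Map them to themselves and discard them. Scan the others by nonincreasing $\mu$. Make a point a *center* if its $\rho$-ball is disjoint from the balls of all earlier centers. Assign each point in a center's ball to that center. Assign each remaining point to an earlier center whose ball meets its own.

For a center $c$, let $f(c)$ be the earliest center within $3\rho$ of $c$. Every point $x$ assigned to $c$ has $\mu(x)\le\mu(f(c))$. This is clear if $c$ is earlier than $x$. Otherwise $x$ is in the ball of $c$. Some center no later than $x$ has a ball meeting that of $x$, and this center is within $3\rho$ of $c$.

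Each center $c$ initially holds the points assigned to it, which have weight at least $\mu(c)\ge1$. Process the centers in reverse order. If the set held by $c$ has weight at least $\mu(f(c))$, put $g=c$ on it. This always happens when $f(c)=c$. Otherwise pass the whole set to $f(c)$. Since $\mu(f(f(c)))\ge\mu(f(c))$, every point $x$ held by $c$ continues to satisfy $\mu(x)\le\mu(f(c))$. This gives the weight condition.

A set that is passed has weight below $\mu(f(c))\le K$, and it joins a set of weight at least $\mu(f(c))$. Its weight therefore more than doubles, so each point is passed at most $1+\log_2K$ times. Its displacement is at most $2\rho+3\rho(1+\log_2K)\le8\rho\log_2K$. ∎

**Proof (Lemma 2).** For a constant $u\geq 2$ and $i\ge0$, put
$$u_i=u^{(1+\delta/4)^i},\qquad K_i=u_{i+2}^{1/\delta},\qquad\lambda_i=25\log_2K_i.$$
Let $\rho_0=R$ and $\rho_i=R/u_i$ for $i\ge1$. We have $\rho_i/\rho_{i+1}\ge u_i^{\delta/4}$ and $\lambda_i\le(50/\delta)\log_2u_i$. So we can fix $u$ large enough that $\lambda_i\rho_{i+1}\le\rho_i/2$ for all $i$.

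Choose $I\ge0$ with $\rho_{I+1}$ below every nonzero distance in $Y$, and let $\varphi_{I+1}$ be the identity. For $i=I,\dots,0$, obtain $\varphi_i$ from $\varphi_{i+1}$ in two steps:

1. Apply Lemma 1, with radius $3\rho_{i+1}$ and $K=K_i$, to the set $\varphi_{i+1}(Y)$. Each image carries the total weight of its preimages.
2. Round to the nearest point of an independent, uniformly shifted copy of $(\rho_i/\sqrt p)\mathbb Z^p$.

By induction, the total displacement is at most $\lambda_i\rho_{i+1}$ after the first step and at most $\rho_i$ after the second. Put $\varphi=\varphi_0$. Then (a) holds. Points that receive the same image at some stage have the same image thereafter.

For (b), we may assume that the set has at least two points and that $r<R$. Take $j\le I$ with $\rho_{j+1}\le r<\rho_j$. Just before rounding at stage $i\le j$, the image of the set has diameter at most $3\lambda_i\max(r,\rho_{i+1})$. Given the past, rounding separates it with probability at most $p^{3/2}/\rho_i$ times this diameter. For $\varphi$ to be nonconstant, this must happen at all stages $j,\dots,0$. The product of the bounds telescopes to
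$$\frac rR\prod_{i=0}^j3p^{3/2}\lambda_i.$$
The last product is $\exp(O((j+1)^2))$. For $j\ge1$ we have $R/r>u_j$, which is doubly exponential in $j$. So the product is at most $A(R/r)^\delta$ for a suitable $A$.

For (c), take also $A\ge\max(u_2,2^{2/\delta})$. Put $U=R/r$ and choose $i\ge1$ with $u_{i+1}\le U<u_{i+2}$. Then $r\le\rho_{i+1}$ and $m\le U^{1/\delta}\le K_i$. If $i>I$, then $x$ itself has weight at least $m$. Otherwise $\varphi_{i+1}$ maps $B(x,r)$ to within $3\rho_{i+1}$ of $\varphi_{i+1}(x)$. By Lemma 1, points of total weight at least $m$ share the image $\varphi_i(x)$. Since $u_i\ge U^{1-\delta/2}$, their distance from $x$ is at most $2\rho_i\le2rU^{\delta/2}\le rU^\delta$. ∎

**Proof (Property 1).** A cell of level $j-1$ has diameter at most $2bR_j$. By Lemma 2(a), it has at most $((2b+2)\sqrt p+1)^p\le\Delta/2$ children. If $\{x,y\}$ is split at level $j$, it follows that $\Delta^{-j}/2\le|t(x)-t(y)|\le\Delta^{1-j}$. Thus
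$$R_j^2/2\le\tau(x,y)\le R_{j-1}^2,\qquad|x-y|\le2bR_j.$$
This proves the first two assertions.

By Lemma 2(b), $T$ is split at level $j$ with probability at most $A(r/R_j)^{1-\delta}$. Summing over $R_j\ge Vr$ gives (2). Multiplying by $b^2R_j^2$ and summing over $R_j<Vr$ gives (3). ∎

**Proof (Lemma 3).** Starting from $r_j=r$, we maintain a radius $r_i$ such that the level-$i$ cell of $x$ has weight at least $m$ within $r_i$ of $x$. Put $U_i=R_{i+1}/r_i$.

If $U_i<Am^\delta$, stop. In that case $h_m(x)\le R_i\le bAm^\delta r_i$.

Otherwise consider the part of the cell within $r_i$ of $x$. If it is not split at level $i+1$, set $r_{i+1}=r_i$. If it is split, Lemma 2(c) allows us to set $r_{i+1}=r_iU_i^\delta$. The second case has conditional probability at most $2AU_i^{\delta-1}$. As $2q\delta=1/15$,
$$E[r_{i+1}^{2q}\mid\text{levels}\le i]\le r_i^{2q}\exp\big(2AU_i^{-1/2}\big).$$
Hence $r_i^{2q}\exp(-2A\sum_{j\le l<i}U_l^{-1/2})$ is a supermartingale up to the stopping time.

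Before stopping, $U_i\ge1$ and $U_{i+1}\le U_i/4$. The stopping time is therefore bounded, and the sum in the exponent never exceeds 2. The final radius has $2q$th moment at most $e^{4A}r^{2q}$, which proves the lemma. ∎

**Proof (Lemma 4).** (a) Put $r_i=2^iU^{(i+1)\delta}r$, and let $Y$ be the cell of level $j-1$ containing $T$. We use induction on $i$, for all $x\in T$ at once. The case $i=0$ is Lemma 2(c).

Assume the claim for some $i\le5$. Choose $y\in T$ in a different level-$j$ cell from $x$. The claims for $x$ and $y$ concern disjoint sets, so $Y$ has weight at least $2^{i+1}m$ within $r_i+r\le2r_i$ of $x$. Moreover,
$$R_j/(2r_i)\ge U^{1/2}/64\ge2Ak^\delta\ge A(64k)^\delta.$$
Lemma 2(c) now gives the claim for $i+1$, with radius at most $2r_iU^\delta=r_{i+1}$.

(b) The set $T$ is split at level $j$ with probability at most $AU_j^{\delta-1}$, where $U_j=R_j/r$. If this happens with $U_j\ge\Lambda_0$, apply (a) with $m=\lceil k/4\rceil$ and $i=6$. The cell of $x$ has weight at least $10k$ within $64U_j^{7\delta}r$ of $x$. By Lemma 3, the expectation in (b) is at most
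$$C(k^\delta r)^{2q}\sum_{U_j\ge1}U_j^{\delta-1+14q\delta}.$$
The exponent is below $-1/2$, so the sum is at most 2. ∎

**Proof (Lemma 5).** Assume that $M$ is finite. Identify each record with its coordinate $t(x)$, and use $\tau=|\cdot|^\beta$ on the whole real line.

*Step 1: Sites.* Give $G_i$ the closed interval with center $c_i$ and radius $2a_i$. It contains at least $k/2$ records, by Markov's inequality. Give $x\in F$ the closed interval with center $x$ and radius $\sigma(x)^{1/\beta}$. It contains at least $5k$ records.

Scan the intervals by nondecreasing radius. Keep one if its center is more than twice its radius away from all centers kept so far. Call the kept centers *sites*. Move each record $x$ to its nearest site $\hat x$, breaking ties to the left. This preserves the order of the records.

All records in a kept interval move to its center. So every site receives at least $k/2$ records, and a site coming from $F$ receives at least $5k$. Every interval has a site within twice its radius of its center. By concavity, $\sum_{x\in G_i}\tau(x,c_i)\le|G_i|a_i^\beta$. Together these facts give
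$$\sum_x\tau(x,\hat x)\le5M. \tag{4}$$

*Step 2: Stations.* Join consecutive sites by *links*, whose lengths are their $\tau$-distances. For each kept $G_i$ and each direction, find the first run of ten consecutive sites, starting at $c_i$ or beyond, that spans at most $a_i$ on the real line. If there is such a run, *mark* its nine links. The marked links have total length at most $18\sum_ia_i^\beta$.

Let $d$ be the path distance along the links, with marked links counted as zero. A *station* is a maximal set of sites at $d$-distance zero. Call it *rich* if it holds at least $5k$ records. Every marked run, and every site coming from $F$, lies in a rich station.

*Step 3: A partition with dummy records.* Form one group centered at each site. For a site coming from $F$, create $k$ dummy records there. For a kept $G_i$ and each $x\in G_i$, walk along the sites from $c_i$ towards $\hat x$. If the walk meets a rich station, possibly at its start or end, stop there and give the group a dummy at that site. Otherwise give it $x$. Finally, each unused real record joins the group of its own site at no cost. Every group has at least $k$ members.

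Consider the walk for $x\in G_i$. If $a_i=0$, it is empty. Otherwise, let it have $\nu$ links and real length $L\le2|x-c_i|$. Any nine consecutive links on it span more than $a_i$, since otherwise it would have stopped no later than their first site. Thus $\nu\le9(1+L/a_i)$. By concavity, its $d$-length is at most
$$\nu^{1-\beta}L^\beta\le9\big(L^\beta+La_i^{\beta-1}\big).$$
The sum over $x\in G_i$ is at most $36|G_i|a_i^\beta$. So the total $d$-distance from members to centers is at most $36M$.

*Step 4: Connecting the groups.* Under $d$, the stations are points on a line. Keep the centers and the group sizes, and reassign the members to the centers in sorted order. Sorted matching minimizes total distance on a line, so the cost does not increase. Cut the resulting runs into runs with sizes in $[k,2k)$, keeping their centers.

At most two groups meet a given rich station without lying inside it, one at each end. Each uses fewer than $2k$ members of the station. Give these groups the same numbers of its first and last *real* records. At least $k$ real records remain between them. Divide those into runs with sizes in $[k,2k)$, at zero $d$-cost, and discard the dummies. Doing this at every rich station yields a connected $k$-partition of $X$ with $d$-cost at most $36M$.

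*Step 5: The loss.* Recenter each group $H$ at the site $z_H$ of a median record, which does not increase its $d$-cost. Each link is now crossed by members of at most one group. Restoring the marked lengths therefore adds at most $2k\cdot18\sum_ia_i^\beta\le36M$. With (4), we get $\sum_H\sum_{x\in H}\tau(x,z_H)\le77M$.

Replacing $z_H$ by the record of $H$ nearest to it at most doubles this sum. By Property 1, and because the centroid minimizes the sum of squared distances, the loss is at most $8b^2\cdot154M$. ∎

**Proof (Theorem 2).** Use Algorithm 1. Fix $k$, $X$ and an optimal $k$-partition with group sizes below $2k$.

Call a group *special* if it has more than $k/2$ late records. There is at most one such group. It contains a record that is not late, so its set of values has positive weight. The set of values of any other group has weight at least $k/4$.

Define $D_G^2=2\,OPT_k(X)$ for the special group and $D_G^2=2\,SSE(G)$ for the others. Then
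$$\sum_GD_G^2\le4\,OPT_k(X). \tag{5}$$

Consider one group $G$. Write $D=D_G$, and let $c$ be its record nearest to its centroid. Then $\operatorname{diam}G\le D$ and $\sum_{x\in G}|x-c|^2\le2\,SSE(G)\le D^2$. Put
$$\Lambda_1=(4\Lambda_0)^2,\qquad\Lambda=k^{1/p}\Lambda_1,\qquad\ell_i=\min(D,\,2^ik^{-1/p}D),\qquad T_i=B(c,\ell_i)\quad(i\ge0).$$
There are at most $2+\log_2k$ distinct radii $\ell_i$. Say that $G$ *fails* if $D>0$ and $\mathrm{Sp}(T_i,2\Lambda\ell_i)$ occurs for some $i$.

Apply Lemma 5 to the groups that do not fail, with $F$ the union of those that do. By (5), it suffices to show that the expected contribution of $G$ to $M$ is at most $Ck^{1-1/p+21\delta}D^2$. If $D=0$, the contribution is zero, so assume $D>0$.

*If $G$ does not fail.* By subadditivity of $s\mapsto s^\beta$, its contribution is at most
$$2k\max_{x\in T_0}\tau(x,c)+(2k)^{1-\beta}\sum_{x\in G,\ x\notin T_0}\tau(x,c).$$
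Each $x$ in the sum lies in some $T_i$ with $\ell_i\le2|x-c|$. By (3), the expectation on this event is at most
$$C\big(k^{1-2/p}+k^{1-\beta}\big)\Lambda^{1+\delta}D^2\le Ck^{1-1/p+6\delta}D^2.$$

*If $G$ fails.* Let $\pi$ be the probability of failure, which we may assume positive. By (2),
$$\pi\le C(2+\log_2k)\Lambda^{\delta-1}\le Ck^{-1/p+2\delta}. \tag{6}$$
On failure, $T=B(c,D)$ is split at some level $j$ with $U=R_j/(2D)\ge\Lambda_1$. Let $r$ be the least radius, no smaller than $D$, for which $B(c,r)$ has weight at least $k/4$. This radius is not random. We claim that it exists and that failure implies
$$r\le4DU^\delta. \tag{7}$$

If $T$ has weight at least $k/4$, then $r=D$. Otherwise $G$ is special, and $T$ has some weight $m$ with $1\le m<k/4$. Apply Lemma 4(a), with $i=0$, to two values of $T$ in different level-$j$ cells. This gives weight at least $2m$ within $D+2DU^\delta$ of $c$. Some value of positive weight in that range therefore lies outside $T$. By Definition 2 it occurs in $X$, necessarily in a group other than $G$. That group has diameter at most $D$, and its values have weight at least $k/4$. This proves (7).

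We use (7) in two ways. First, failure requires $U\ge(r/4D)^{1/\delta}$. If $r\ge4D$, then (2) gives $\pi\le C(4D/r)^{(1-\delta)/\delta}$. So in every case
$$r\le CD\pi^{-2\delta}. \tag{8}$$
Second, on failure $R_j/(2r)\ge U^{1-\delta}/4\ge\Lambda_0$. Since $B(c,r)\supset T$, failure implies $\mathrm{Sp}(B(c,r),2\Lambda_0r)$.

A cell of weight at least $10k$ contains at least $5k$ records of $X$. Hence $\sigma(x)\le h_{10k}(x)^2$ by Property 1. Hölder's inequality and Lemma 4(b), applied to $B(c,r)$, give
$$E\Big[\sum_{x\in G}\sigma(x);\ G\text{ fails}\Big]\le Ck^{1+2\delta}r^2\pi^{1-30\delta}.$$
By (8), the right side is at most $Ck^{1+2\delta}D^2\pi^{1-34\delta}$. By (6), this is at most $Ck^{1-1/p+21\delta}D^2$. Since $21\delta\le\varepsilon$, the theorem follows. ∎
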